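\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}{Definition}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbf{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\tO}{\widetilde{\mathcal{O}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\avg}{\frac1n\sum_{i=1}^n}

\title{Local SGD: Necessity of Drift and New Optimal Methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Local {\tt SGD} methods let the iterates of the devices drift apart, and
this drift is usually analyzed as an error accepted in order to save
communication. We prove that it can be necessary. We study heterogeneous,
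smooth and strongly quasi-convex problems whose gradient noise has an
additive and a multiplicative part. Up to logarithmic factors, we determine
the min-max number of stochastic gradients per device. It is attained by a
new accelerated method that never averages its local iterates and uses
$\tO(\sqrt\kappa)$ communication rounds, where $\kappa$ is the condition
number. No method that keeps the devices at a common point attains this
complexity, even if it communicates after every gradient and all functions
are strongly convex. The gap reaches the number of devices, up to a
logarithm, and cannot be larger.
\end{abstract}

\section{Introduction}

We consider $n$ devices that cooperate through a server to solve
\begin{equation}\label{eq:problem}
\min_{x\in\R^d} f(x)=\avg f_i(x).
\end{equation}
Device $i$ sees only stochastic gradients of $f_i$. The functions may be
very different from each other. Their heterogeneity enters our bounds only
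through the gradients $\nabla f_i(x^*)$ at the solution $x^*$.

\paragraph{Local and non-local methods.}
In a \emph{non-local} method, such as minibatch {\tt SGD}, all devices
evaluate their gradients at the same point. In a \emph{local} method each
device has its own iterate. Gorbunov, Hanzely and Richt\'arik~\cite{GHR}
gave a unified analysis of local methods, built on an upper bound for the
drift between these iterates. They remark in their appendix that, for fully
heterogeneous data, local methods only match non-local ones in
communication and lose to them in computation.

Later work showed that local steps can improve on the communication
complexity of gradient descent~\cite{ProxSkip}, and that they profit from
second-order similarity~\cite{Patel26}. However, under uniformly bounded
variance, accelerated minibatch {\tt SGD} is min-max optimal for
heterogeneous convex problems~\cite{WPS,Patel24}. This suggests that full
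synchronization is the ideal, and that one should give it up only because
communication is expensive.

\paragraph{Gradient noise.}
A uniform variance bound excludes noise that grows with the gradient. The
usual relaxation bounds the variance by
$\omega\|\nabla f_i(x)\|^2+\sigma^2$~\cite{BCN,SK,Koloskova}. On one
device, acceleration survives this noise: for $\sigma=0$, it takes
$\tO((1+\omega)\sqrt\kappa)$ gradients~\cite{VBS,GSW}. On heterogeneous
devices, the local gradients can be large where their average is small.
The known guarantee for accelerated minibatch {\tt SGD} then contains the
unaccelerated term $\omega\kappa/n$; see~\cite{WS21} and
Theorem~\ref{thm:upper}(b). The influence of the oracle on federated
complexity under interpolation is studied in~\cite{Novoselov}.

\paragraph{Acceleration.}
Incorporating Nesterov's acceleration into the analysis is left open
in~\cite{GHR}. An accelerated local method for identical convex functions
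appears in~\cite{FedAc}. For convex functions and \emph{compressed exact}
gradients, the rate $(1+\omega/\sqrt n)\sqrt\kappa$ is attainable by
non-local methods~\cite{ADIANA,HHY}. Those methods subtract a control
variate before the noise is applied, which is impossible when the noise
comes from the oracle.

\subsection{Our Contributions}

Our results are summarized in Table~\ref{tbl}.

$\bullet$ {\bf A new accelerated local method.} Under the quasi-convexity
and smoothness assumptions of~\cite{GHR}, our method {\tt A-Local-SGD}
replaces the term $\omega\kappa/n$ by $\omega\sqrt{\kappa/n}$
(Theorem~\ref{thm:upper}). Its local steps move each device to a point
where its own gradient, and therefore its noise, is small.

$\bullet$ {\bf A separation from all non-local methods.} We prove a lower
bound for every randomized method in terms of its drift
(Theorem~\ref{thm:drift}). Methods without drift can need $n$ times more
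gradients than ours, up to a logarithm. For the same work per round, they
then need $n$ times more rounds. The hard functions are strongly convex.

$\bullet$ {\bf The min-max complexity.} A second lower bound shows that our
gradient complexity is optimal among all methods, up to logarithms. The
number of rounds is optimal too, provided that a round has at most
$\omega$ gradients per device (Theorem~\ref{thm:all}).

$\bullet$ {\bf The role of local quasi-convexity.} The framework
of~\cite{GHR} requires each $f_i$ to be strongly quasi-convex about the
global solution, while its non-local predecessor~\cite{GHR20} requires this
of $f$ only. Under the latter assumption, no method improves on
$\omega\kappa/n$ (Proposition~\ref{prop:avg}).

\paragraph{Notation.}
A bar denotes the average over devices. The letters $c,C$ denote positive
absolute constants, and $\tO$ hides a factor $\log(\kappa R_0^2/\eps)$.

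\begin{table}[t]
\centering
\caption{Gradients per device needed for $\EE\|\hat x-x^*\|^2\le\eps$, with
$\tau$ gradients per round and $\kappa\ge Cn$. Constants and logarithms are
omitted. Here $S=(\sigma^2+\omega\zeta_*^2)/(n\mu^2\eps)$, and $M=n$ if
$\zeta_*^2\ge900n\mu^2\eps$, while $M=1$ otherwise.}\label{tbl}
\medskip
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|c|c|}
\hline
{\bf Method} & {\bf Ref} & {\bf Complexity}\\ \hline\hline
{\tt Local-SGD} & \cite{GHR} & $\tau\kappa+\omega\kappa/n+\cdots$\\ \hline
Accelerated minibatch {\tt SGD} & \cite{WS21}, Thm.~\ref{thm:upper}(b) &
$\tau\sqrt\kappa+\omega\kappa/n+S$\\ \hline
Lower bound, non-local methods & NEW &
$\sqrt\kappa+\omega\min\{\kappa/n,\sqrt{M\kappa}\}+S$\\ \hline
{\tt A-Local-SGD} & NEW & $\tau\sqrt\kappa+\omega\sqrt{\kappa/n}+S$\\ \hline
Lower bound, all methods & NEW & $\sqrt\kappa+\omega\sqrt{\kappa/n}+S$\\ \hline
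\end{tabular}
\end{table}

\section{Our Framework}\label{sec:framework}

Fix a minimizer $x^*$ of $f$, let $0<\mu\le L$, and put $\kappa=L/\mu$. The
first two assumptions are those of~\cite{GHR}. They do not imply convexity.

\begin{assumption}[Strong quasi-convexity]\label{as:qc}
For all $i$ and $x$,
$f_i(x^*)\ge f_i(x)+\langle\nabla f_i(x),x^*-x\rangle+\frac\mu2\|x-x^*\|^2$.
\end{assumption}

\begin{assumption}[Smoothness]\label{as:sm}
Each $\nabla f_i$ is $L$-Lipschitz.
\end{assumption}

\begin{assumption}[Noise]\label{as:noise}
A call of device $i$ at $x$ uses fresh independent randomness and returns a
vector $g$ with $\EE g=\nabla f_i(x)$ and
$\EE\|g-\nabla f_i(x)\|^2\le\omega\|\nabla f_i(x)\|^2+\sigma^2$.
\end{assumption}

An \emph{instance} consists of functions and oracles, in any dimension,
that satisfy these assumptions together with $\|x^0-x^*\|\le R_0$ and
$\avg\|\nabla f_i(x^*)\|^2\le\zeta_*^2$. The average variance at the
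solution is then at most
\[
\sigma_*^2:=\sigma^2+\omega\zeta_*^2 .
\]

\begin{definition}[Methods and drift]
A method makes $K=\tau R$ steps, grouped into $R$ rounds. In step $k$, each
device $i$ calls its oracle once, at a point $y_i^k$. This point is any
measurable function of a shared random seed and of the \emph{view} of the
call. The view contains all answers from earlier rounds and the earlier
answers of device $i$ in the current round. The view of the output $\hat x$
contains all answers. The \emph{drift} is
\[
V_k=\avg\|y_i^k-\bar y^k\|^2 .
\]
The method is \emph{non-local} if $V_k=0$ for all $k$. It is
\emph{$\eps$-accurate} if $\EE\|\hat x-x^*\|^2\le\eps$ on every instance.
\end{definition}

The choice $\tau=1$ allows communication after every call. Non-local
methods include minibatch {\tt SGD} with any momentum, preconditioner or
stepsize rule.

\paragraph{The method {\tt A-Local-SGD}.}
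Choose $\theta>0$ and $\gamma\ge0$. Set $\eta=\theta^2/\mu$ and
$x_i^0=z^0=x^0$. In round $r$, draw a shared exponential random variable
$t_r$ with mean $\theta$, and compute
\begin{equation}\label{eq:method}
\begin{aligned}
y_i^r&=z^r+e^{-t_r}(x_i^r-z^r),\\
g_i^r&=\text{the average of $\tau$ calls of device $i$ at }y_i^r,\\
x_i^{r+1}&=y_i^r-\eta\bar g^r-\gamma g_i^r,\\
z^{r+1}&=\tfrac1{1+\theta}\left(z^r+\theta\bar y^r-\tfrac\theta\mu\bar g^r\right).
\end{aligned}
\end{equation}
Only $\bar g^r$ has to be aggregated, because every device can track
$\bar x^{r+1}=\bar y^r-(\eta+\gamma)\bar g^r$.

For $\gamma=0$ the method is non-local. For $\gamma>0$, each device makes
one local step per round. These steps accumulate, since the iterates are
never averaged. They are only pulled toward a shared point, as in elastic
averaging~\cite{EASGD}; here that point is the momentum variable $z^r$. The
exponential mixing time comes from continuized acceleration~\cite{Even},
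which was applied to quasar-convex functions in~\cite{WW}.

\begin{theorem}\label{thm:upper}
Suppose that one of the following holds:
\[
\text{(a)}\ \ \gamma=\frac{8\eta\omega}{n\tau},\ \
\theta\le\frac1{8\sqrt\kappa}\Big(1+\frac\omega{\tau\sqrt n}\Big)^{-1};
\qquad
\text{(b)}\ \ \gamma=0,\ \
\theta\le\min\Big\{\frac1{8\sqrt\kappa},\frac{n\tau}{8\omega\kappa}\Big\}.
\]
Then, on every instance,
\[
\frac\mu2\,\EE\|z^R-x^*\|^2\le
\mathcal E_R:=\Big(1-\frac{2\theta}5\Big)^RLR_0^2+\frac{10\theta\sigma_*^2}{n\tau\mu}.
\]
In case (a) with $\kappa\ge n$, we also have
$\EE f(\bar x^R)-f(x^*)\le\big(2+\frac{40\theta\omega\kappa}{n\tau}\big)\mathcal E_R$.
\end{theorem}

Take the largest admissible $\theta$ for which the noise term is at most
half of the target accuracy, and use the better of the two cases. This
gives the following.

\begin{corollary}\label{cor:upper}
Let $\eps\le R_0^2/2$. Method~\eqref{eq:method} is $\eps$-accurate with
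\begin{equation}\label{eq:K}
K=\tO\left(\tau\sqrt\kappa+\omega\min\Big\{\frac\kappa n,\sqrt{\frac\kappa n}\Big\}
+\frac{\sigma_*^2}{n\mu^2\eps}\right).
\end{equation}
If $\kappa\ge n$, it reaches $\EE f(\bar x^R)-f(x^*)\le\mu\eps/2$ with the
additional term $\frac1n\sqrt{\omega\kappa\sigma_*^2/(\mu^2\eps)}$
in~\eqref{eq:K}.
\end{corollary}

We may increase $\tau$ until the first term of~\eqref{eq:K} is comparable to
the others. Hence the complexity for $\tau=1$ is attained with only
$\tO(\sqrt\kappa)$ rounds.

\section{Necessity of Drift}\label{sec:drift}

In all lower bounds we assume $n\ge2$, $\omega\ge2$ and $R_0^2\ge100\eps$.

\begin{theorem}\label{thm:drift}
Let either $M=1$, or $M=n$ and $\zeta_*^2\ge900n\mu^2\eps$. Let
$\kappa\ge24M$. Suppose that a method is $\eps$-accurate and has
$\EE V_k\le V$ for all $k$ on every instance with
$\|x^0-x^*\|^2\le100\eps$. Then, for every $\chi\in[1,\kappa/12]$,
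\begin{equation}\label{eq:drift}
K\ge c\,\omega\min\left\{\frac\chi n,\ \frac{\sqrt{M\kappa}}{1+n\chi V/\eps}\right\}.
\end{equation}
In particular, non-local methods need
$K\ge c\,\omega\min\{\kappa/n,\sqrt{M\kappa}\}$. These bounds hold even if
we restrict to instances with $\sigma=0$ and $\mu$-strongly convex $f_i$.
\end{theorem}

Each hard function is a chain, whose links must be discovered in order,
plus a quadratic term that is flat along a subspace specific to the device.
Away from its own subspace, a device has a large gradient, and the
resulting noise hides the next link. The subspaces meet at $x^*$, so they
contribute nothing to $\zeta_*$. Until many links are known, however, a
common query point can be close to at most one of them.

\begin{corollary}\label{cor:gap}
Let $n\ge5$, $\kappa\ge n^3$, $1\le\tau\le\omega/\sqrt n$, $\sigma=0$ and
$\zeta_*^2=900n\mu^2\eps$. Then {\tt A-Local-SGD} is $\eps$-accurate with
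$K=\tO(\omega\sqrt{\kappa/n})$, whereas every $\eps$-accurate non-local
method needs $K\ge c\,\omega\sqrt{n\kappa}$. Both statements also hold for
the target $\EE f(\hat x)-f(x^*)\le\mu\eps/2$.
\end{corollary}

This follows by substitution into Corollary~\ref{cor:upper} and
Theorem~\ref{thm:drift}. For function values, note that the hard instances
satisfy $f(x)-f(x^*)\ge\frac\mu2\|x-x^*\|^2$. A gap larger than $n$ is
impossible: a non-local method with $\tau=1$ can simulate any method by
serving one device at a time.

Theorem~\ref{thm:drift} also says how much drift is needed. Suppose that
$M=n$ and $K=\mathcal O(\omega\sqrt{\kappa/n})$, with $n$ and $\kappa/n$
large. Taking $\chi$ to be a large multiple of $\sqrt{n\kappa}$ gives
$V=\Omega(\eps/\sqrt{n\kappa})$.

\section{Optimality Among All Methods}\label{sec:all}

\begin{theorem}\label{thm:all}
Let $\kappa\ge C$. Every $\eps$-accurate method satisfies
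\[
K\ge c\left(\sqrt\kappa+\omega\min\Big\{\frac{\kappa}{n\log n},\sqrt{\frac\kappa n}\Big\}
+\frac{\sigma_*^2}{n\mu^2\eps}\right).
\]
If $\tau\le\omega$, it also satisfies $R\ge c\sqrt\kappa/\log n$. When
$\zeta_*^2\ge900n\mu^2\eps$, these bounds already hold for
$\mu$-strongly convex $f_i$.
\end{theorem}

Thus~\eqref{eq:K} is the min-max complexity, up to logarithms, for every
$\tau\le\omega$ and all values of $\sigma$ and $\zeta_*$. The next result
shows that Assumption~\ref{as:qc} cannot be imposed on $f$ alone.

\begin{proposition}\label{prop:avg}
Let $\kappa\ge6$. Replace Assumption~\ref{as:qc} by the same inequality for
$f$, together with convexity of every $f_i$. Then every $\eps$-accurate
method needs $K\ge c\,\omega\kappa/n$, even if $\sigma=\zeta_*=0$.
\end{proposition}

\section{Special Cases}

$\bullet$ {\bf Bounded variance.} For $\omega=0$ we have $\gamma=0$,
and~\eqref{eq:K} is the usual rate of accelerated minibatch {\tt SGD}. More
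generally, drift improves~\eqref{eq:K} only when $\kappa>n$ and
$\sigma_*^2<\omega L\mu\eps$.

$\bullet$ {\bf Interpolation.} Let $\sigma=\zeta_*=0$. The devices then share
a minimizer, as they do after the ideal ``star'' shift of~\cite{GHR}. The
best non-local complexity is
$\sqrt\kappa+\omega\min\{\kappa/n,\sqrt\kappa\}$, up to logarithms. It is
attained either by case (b) or by running case (a) on a single device. So
for $\kappa\ge n^2$, non-local methods gain at most a logarithmic factor
from having $n$ devices. In contrast, {\tt A-Local-SGD} gains a factor
$\min\{\omega,\sqrt n\}$.

$\bullet$ {\bf Constant relative noise.} Let $\omega=2$, $\tau=1$,
$\kappa=n^3$, $\sigma=0$ and $\zeta_*^2=900n\mu^2\eps$. Our method needs
$\tO(\kappa^{1/2})$ rounds. Every non-local method needs
$\Omega(\kappa^{2/3})$.

$\bullet$ {\bf Compression, coordinates and dropout.} Unbiased quantization,
random coordinates and independent device dropout, suitably rescaled, all
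satisfy Assumption~\ref{as:noise}. Hence Theorem~\ref{thm:upper} covers
them without convexity. Our lower bounds concern the worst oracle allowed
by Assumption~\ref{as:noise}, and need not hold for these particular ones.

\section{Conclusions and Future Work}

With heterogeneous functions and multiplicative noise, synchronization can
cost a factor $n$ even when communication is free. A simple local method
avoids this cost and is min-max optimal up to logarithms. Several questions
remain open. We do not know the optimal number of rounds for $\tau>\omega$,
or the min-max rate for function values in every regime. For small
$\zeta_*$, our proof of the lower bound $\omega\sqrt{\kappa/n}$ uses
nonconvex functions, so convexity might permit a faster local method.
Finally, our hard instances are high-dimensional and use specially designed
noise. It would be useful to know which sampling models exhibit the same
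separation.

\appendix
\part*{Appendix}

\section{Missing Proofs for Section~\ref{sec:framework}}

Let $D_i(x)=f_i(x)-f_i(x^*)-\langle\nabla f_i(x^*),x-x^*\rangle$.
Assumption~\ref{as:qc} is equivalent to
\begin{equation}\label{eq:star}
\langle\nabla D_i(x),x-x^*\rangle\ge D_i(x)+\tfrac\mu2\|x-x^*\|^2 .
\end{equation}
Hence $s\mapsto D_i(x^*+su)/s$ is nondecreasing for $s>0$. It tends to $0$
as $s\to0$, so $D_i\ge0$. Evaluating $D_i$ at $x-\nabla D_i(x)/L$ then gives
\begin{equation}\label{eq:self}
\|\nabla D_i(x)\|^2\le2LD_i(x).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Condition on the start of a round. Drop the index $r$, and write $+$ for
$r+1$. Define
\[
\cD(x)=\avg D_i(x_i),\qquad Z=\frac\mu2\|z-x^*\|^2,\qquad T=\cD(x)+Z .
\]
Put $\nabla_i=\nabla f_i(y_i)$, $G=\avg\|\nabla_i\|^2$ and
$\nu=(\omega G+\sigma^2)/\tau$. Since $\nabla f(x^*)=0$, we have
$\avg\nabla D_i(y_i)=\bar\nabla$.

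\emph{Step 1: mixing.} For a $C^1$ function $\phi$ with bounded derivative,
\[
\EE\phi(t)-\phi(0)=\int_0^\infty\phi'(s)e^{-s/\theta}\,ds=\theta\,\EE\phi'(t).
\]
Apply this to $\cD(y)$ as a function of $t$, noting that $dy_i/dt=z-y_i$.
By~\eqref{eq:star} and convexity of the squared norm,
\begin{equation}\label{eq:s1}
\EE\cD(y)-\cD(x)\le\theta\,\EE\left[\langle\bar\nabla,z-x^*\rangle-\cD(y)
-\tfrac\mu2\|\bar y-x^*\|^2\right].
\end{equation}

\emph{Step 2: momentum.} The point $z^+$ minimizes the
$(1+\theta)\mu$-strongly convex function
\[
u\mapsto\theta\langle\bar g,u-z\rangle+\tfrac\mu2\|u-z\|^2+\tfrac{\theta\mu}2\|u-\bar y\|^2 ,
\]
whose values are at least $-\frac\eta2\|\bar g\|^2$. Evaluating it at $x^*$
gives
\[
(1+\theta)Z^+\le Z-\theta\langle\bar g,z-x^*\rangle
+\tfrac{\theta\mu}2\|\bar y-x^*\|^2+\tfrac\eta2\|\bar g\|^2 .
\]
Take expectations, use $\EE[\bar g\mid t]=\bar\nabla$, and
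add~\eqref{eq:s1}. We obtain
\[
(1+\theta)\,\EE[\cD(y)+Z^+]\le T+\tfrac\eta2\EE\|\bar g\|^2 .
\]
Since $\theta\le1/8$, we have
$\frac{1+\theta/2}{1+\theta}\le1-\frac{2\theta}5$. Multiplying by this ratio
yields
\begin{equation}\label{eq:s2}
(1+\tfrac\theta2)\EE\cD(y)+\EE Z^+\le(1-\tfrac{2\theta}5)T+\tfrac\eta2\EE\|\bar g\|^2 .
\end{equation}

\emph{Step 3: descent.} Let $\EE_t$ denote expectation given $t$. By
independence,
\[
\EE_t\|\bar g\|^2\le\|\bar\nabla\|^2+\nu/n,\qquad
\avg\EE_t\|g_i\|^2\le G+\nu .
\]
Young's inequality gives
$\avg\langle\nabla D_i(y_i),\nabla_i\rangle\ge(G-\zeta_*^2)/2$. By smoothness,
\[
\EE_t\cD(x^+)\le\cD(y)-\eta\|\bar\nabla\|^2-\tfrac\gamma2(G-\zeta_*^2)
+L\eta^2\EE_t\|\bar g\|^2+L\gamma^2(G+\nu).
\]
As $L\eta=\kappa\theta^2\le1/2$, it follows that
\begin{equation}\label{eq:s3}
\EE_t\left[\cD(x^+)+\tfrac\eta2\|\bar g\|^2\right]\le\cD(y)+\Gamma,\qquad
\Gamma:=\frac{\eta\nu}n-\frac\gamma2(G-\zeta_*^2)+L\gamma^2(G+\nu).
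\end{equation}

In case (a),
\[
L\gamma\Big(1+\frac\omega\tau\Big)=8\kappa\theta^2\frac\omega{n\tau}\Big(1+\frac\omega\tau\Big)
\le8\kappa\theta^2\Big(1+\frac\omega{\tau\sqrt n}\Big)^2\le\frac18 .
\]
Therefore each of $\eta\nu/n$ and $L\gamma^2(G+\nu)$ is at most
$\gamma G/8+\eta\sigma^2/(n\tau)$. In case (b), \eqref{eq:self} gives
$G\le4L\cD(y)+2\zeta_*^2$, and $4L\eta\omega/(n\tau)\le\theta/2$. So in both
cases
\[
\Gamma\le\frac\theta2\cD(y)-\frac\gamma4G+\frac{\eta(2\sigma^2+4\omega\zeta_*^2)}{n\tau}.
\]
Combining this with~\eqref{eq:s2} and~\eqref{eq:s3}, we get
\begin{equation}\label{eq:rec}
\EE T^+\le\Big(1-\frac{2\theta}5\Big)T-\frac\gamma4\EE G
+\frac{\eta(2\sigma^2+4\omega\zeta_*^2)}{n\tau}.
\end{equation}
The last term is at most $4\eta\sigma_*^2/(n\tau)$, and $T^0\le LR_0^2$.
Unrolling gives $\EE T^R\le\mathcal E_R$, which proves the first claim.

\emph{Step 4: function values.} Consider case (a) with $\kappa\ge n$, so that
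$\theta\omega/\tau\le1/8$. If $\omega=0$, all local iterates coincide and
$f(\bar x)-f(x^*)=\cD(x)\le T$. Otherwise, let $W=\avg\|x_i-\bar x\|^2$. We have
\[
x_i^+-\bar x^+=e^{-t}(x_i-\bar x)-\gamma(g_i-\bar g),\qquad
\EE e^{-2t}=\frac1{1+2\theta}.
\]
Separating the variance and applying Young's inequality gives
\[
\EE W^+\le\frac{1+\theta}{1+2\theta}W+\frac{1+\theta}\theta\gamma^2\EE G+\gamma^2\EE\nu .
\]
Since $1+\theta+\theta\omega/\tau\le5/4$, this implies
\[
\frac\theta{5\gamma}\EE W^+\le\Big(1-\frac{2\theta}5\Big)\frac\theta{5\gamma}W
+\frac\gamma4\EE G+\frac{\eta\sigma^2}{5n\tau}.
\]
Add this to~\eqref{eq:rec} and unroll, using $W^0=0$. The result is
$\EE[T^R+\frac\theta{5\gamma}W^R]\le\mathcal E_R$. Finally, smoothness
and~\eqref{eq:self} give $D_i(\bar x)\le2D_i(x_i)+L\|x_i-\bar x\|^2$. Hence
\[
f(\bar x)-f(x^*)\le2T+LW\le\Big(2+\frac{5L\gamma}\theta\Big)\Big(T+\frac\theta{5\gamma}W\Big),
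\]
and $5L\gamma/\theta=40\theta\omega\kappa/(n\tau)$.
\end{proof}

\section{Technical Lemmas}\label{app:tools}

We use random hidden directions as in~\cite{WS16,CDHS}, and Bernoulli masks
as in~\cite{ACD,WBSS,Novoselov}. The probabilities of our masks depend on
the size of the local gradient.

We take $x^0=0$. Replacing $f_i(x)$ by $\alpha f_i(x/\beta)$ with
$\alpha,\beta>0$, and rescaling the oracle accordingly, preserves $\kappa$,
$\omega$, $\zeta_*/(\mu\|x^*\|)$ and $V/\|x^*\|^2$. We may therefore build
instances in any units and set $\eps=\|x^*\|^2/100$. It suffices to bound the
error on a random instance.

\paragraph{The oracle.}
Let $q=3/(\omega+1)\le1$. Given a splitting $\nabla f_i(x)=b_0+b_1+b_2$, the
oracle returns
\begin{equation}\label{eq:oracle}
g=\frac{\xi_0}q\Big(b_0+\frac{\xi_1}{p_1}b_1+\frac{\xi_2}{p_2}b_2\Big),\qquad
p_j=\min\Big\{1,\frac{\|b_j\|^2}{\|\nabla f_i(x)\|^2}\Big\}.
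\end{equation}
Here $\xi_0,\xi_1,\xi_2$ are independent Bernoulli variables with means
$q,p_1,p_2$, generated from fresh uniform variables. If $b_j=0$, we set
$p_j=0$ and omit that term. If $b_j\ne0$ and $\nabla f_i(x)=0$, we set
$p_j=1$. A call with $\xi_0=1$ is a \emph{hit}. The oracle is unbiased, and
\[
\EE\|g\|^2=\frac1q\Big(\|\nabla f_i(x)\|^2+\sum_{j=1}^2(p_j^{-1}-1)\|b_j\|^2\Big)
\le(\omega+1)\|\nabla f_i(x)\|^2 .
\]
So Assumption~\ref{as:noise} holds with $\sigma=0$.

\paragraph{Hidden vectors.}
The space contains $H$ orthogonal coordinate blocks of dimension $d'$, and
possibly further coordinates. Block $a$ contains a uniformly random unit
vector $v_a$, and these vectors are independent. Write
$w_a=\langle v_a,x\rangle$.

In each construction, block $a$ of $b_j$ is a linear combination of $v_a$
and block $a$ of $x$. The coefficients, and the remaining coordinates of
$b_j$, depend only on $(x,w)$. The same is then true of $p_1$ and $p_2$.
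Given its uniform variables, an answer therefore has the form
$A(x,w)+\sum_aA_a(x,w)v_a$. We say that it \emph{reveals} $v_a$ if
$A_a(x,w)\ne0$.

\begin{lemma}\label{lem:hide}
Let $\delta>0$. If $d'$ is large enough, then with probability at least
$15/16$, every query and the output satisfy
$|\langle v_a,x\rangle|\le\delta\|x\|$ for each $v_a$ that is not revealed in
their view.
\end{lemma}
\begin{proof}
Fix $a$. Condition on the other hidden vectors, the seed and all uniform
variables. Consider the modified run in which the term $A_av_a$ is deleted
from every answer. The view of a call contains the views of all calls in it.
By induction, any point whose view does not reveal $v_a$ is thus the same in
both runs.

List the $J=nK+1$ queries and output of the modified run in chronological
order. Apply Gram--Schmidt to their components in block $a$, choosing a new
vector by a fixed rule whenever the residual vanishes. This gives orthonormal
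vectors $e_1,\dots,e_J$, where $e_m$ is determined by the numbers
$\langle v_a,e_l\rangle$ with $l<m$. By induction, given these numbers, the
component of $v_a$ orthogonal to $e_1,\dots,e_{m-1}$ is rotation invariant in
that orthogonal complement. Hence
$\EE\sum_m\langle v_a,e_m\rangle^2\le J/(d'-J)$. By Markov's inequality and a
union bound over $a$, the claim fails with probability at most
$HJ/((d'-J)\delta^2)$.
\end{proof}

\paragraph{Distant queries.}
In the chain constructions below, $\|\nabla f_i(x)\|\to\infty$ as
$\|x\|\to\infty$, uniformly in the hidden vectors. Fix $B\ge2\|x^*\|$ so large
that $p_j\le1/(32nK)$ for $\|x\|>B$, for each $j\in\{1,2\}$ such that $b_j$ is
a bounded function. A point is \emph{near} if $\|x\|\le B$, and \emph{far}
otherwise.

A run is \emph{typical} if the conclusion of Lemma~\ref{lem:hide} holds and
no far call has $\xi_j=1$ for such a $j$. This has probability at least
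$7/8$. A run is \emph{typical up to step $k$} if the first condition holds
for the queries of steps $1,\dots,k$, and the second holds before step $k$.
We always choose $B$ first, then $\delta$, and then $d'$.

\paragraph{A convex chain.}
The following is a smoothed version of Nemirovski's function~\cite{NY,Graph}.
With $\Delta_N$ the probability simplex in $\R^N$, let
\[
h(w)=\max_{\pi\in\Delta_N}\Big\{-\sum_{m=1}^N\pi_m\Big(w_m+\frac mN\Big)
-\frac{\|\pi\|^2}{4N}\Big\}.
\]

\begin{lemma}\label{lem:chain}
The function $h$ is convex, $1$-Lipschitz and $2N$-smooth. Moreover:
\begin{enumerate}
\item[(i)] If $|w_m|\le\frac1{4N}$ for all $m>l$, then $\partial_mh(w)=0$ for
all $m>l+1$.
\item[(ii)] The minimizer $w^*$ of $Nh(w)+\frac12\|w\|^2$ satisfies
$w_m^*\ge\frac12$ for all $m$, and $N\le\|w^*\|^2\le\frac54N$.
\end{enumerate}
\end{lemma}
\begin{proof}
The maximized function is affine in $w$ and $\frac1{2N}$-strongly concave in
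$\pi$. Also $\nabla h=-\pi$ at the maximizer. This gives the first claims.
The maximizer has the form $\pi_m=2N(-w_m-m/N-\lambda)_+$ for some $\lambda$.

In (i), if $\pi_m>0$ for some $m>l+1$, then
$\pi_{l+1}\ge\pi_m+2N(\frac1N-\frac1{2N})>1$, which is impossible.

For (ii), set $w_m^*=1+\frac{(N+1)/2-m}{N+1/(2N)}$. These numbers lie in
$[\frac12,\frac32]$ and have mean $1$, which gives the stated bounds. The
vector $\pi=w^*/N$ lies in $\Delta_N$, and $w_m^*+m/N+\pi_m/(2N)$ does not
depend on $m$. So $\pi$ is the maximizer at $w^*$, and
$N\nabla h(w^*)+w^*=0$.
\end{proof}

\section{Missing Proofs for Section~\ref{sec:drift}}\label{app:drift}

\begin{proof}[Proof of Theorem~\ref{thm:drift}]
\emph{The instance.} Let $N=\lfloor\sqrt{\kappa/(24M)}\rfloor$ and $P=MN$, so
that $P\ge\sqrt{M\kappa}/10$. Write $x=(u,s)$. The variable $u$ consists of $P$
blocks, with hidden vectors $v_{jm}$ for $j\le M$ and $m\le N$. These form $M$
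separate chains, as in~\cite{LZ,WS16}. Let
$w_j=(\langle v_{jm},u\rangle)_{m\le N}$. Device $i$ owns chain $j(i)$, where
$j(i)=1$ if $M=1$ and $j(i)=i$ if $M=n$.

The variable $s$ lies in $(\R^P)^n$. Let $E_i$ embed $\R^P$ as its $i$-th
factor. Define
\begin{equation}\label{eq:hard}
\ell(u)=\frac{(w^*-w_j)_{j\le M}}{\sqrt\chi},\qquad
f_i(u,s)=Ph(w_{j(i)})+\frac12\|u\|^2+\frac\chi2\|s-E_i\ell(u)\|^2 .
\end{equation}
The linear part $A$ of $E_i\ell$ has norm $\chi^{-1/2}\le1$. Thus
$\|u\|^2+\|s\|^2\le3(\|u\|^2+\chi\|s-Au\|^2)$, and $f_i$ is
$\frac13$-strongly convex. It is also $(2MN^2+\chi+2)$-smooth, and this
constant is at most $\kappa/3$. We take $\mu=1/3$.

The first two terms of~\eqref{eq:hard} average to
$N\sum_jh(w_j)+\frac12\|u\|^2$. This is minimized at
$u^*=\sum_{j,m}w_m^*v_{jm}$, where $\ell(u^*)=0$. Hence $x^*=(u^*,0)$, and
\[
P\le\|x^*\|^2=100\eps\le\tfrac54P .
\]
The gradient $\nabla f_i(x^*)$ equals $-(M-1)u^*$ on chain $j(i)$, equals $u^*$
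on the other chains, and vanishes in $s$. Its squared norm is
$(M-1)\|x^*\|^2=900(M-1)\mu^2\eps$, as required.

In~\eqref{eq:oracle}, let $b_1$ be the gradient of $Ph(w_{j(i)})$. Let $b_2$ be
the gradient in $u$ of the last term of~\eqref{eq:hard}. The remainder is
$b_0=(u,\chi(s-E_i\ell(u)))$, which reveals no hidden vector. We have
\begin{equation}\label{eq:sizes}
\|b_1\|\le P,\qquad\|b_2\|\le\sqrt\chi\,\|s-E_i\ell(u)\|,\qquad
\|\nabla f_i(x)\|\ge\chi\|s-E_i\ell(u)\| .
\end{equation}
In particular, $p_2\le1/\chi$ everywhere. Choose $\delta=1/(4NB)$.

\emph{Regular steps.} A \emph{leak} is a hit with $\xi_2=1$. A \emph{success}
is a near hit with $\xi_1=1$.Step $k$ is \emph{regular} if the run is typical up to step $k$, and before
step $k$ there were no leaks and at most $P/2$ successes. Given the hidden
vectors, regularity is determined before the randomness of step $k$ is drawn.
Every step before a regular step is regular.

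Let $l_j$ be the largest index revealed so far in chain $j$, with $l_j=0$
initially. By Lemma~\ref{lem:chain}(i), a success of device $i$ in a regular
step reveals only indices up to $l_{j(i)}+1$. Hence $\sum_jl_j\le P/2$ at the
start of a regular step. A near query in such a step has
$|w_{jm}|\le\frac14$ for at least $P/2$ pairs $(j,m)$. Since
$w_m^*\ge\frac12$, it satisfies
\[
\|\ell(u)\|\ge\rho:=\sqrt{P/(32\chi)} .
\]

\emph{Few devices can be quiet.} Consider a regular step $k$, with queries
$(u_i,s_i)$. Call device $i$ \emph{quiet} if its query is near and
$\|s_i-E_i\ell(u_i)\|\le\rho/4$. The ranges of the $E_i$ are orthogonal, so two
distinct quiet devices satisfy
\[
\|s_i-s_{i'}\|\ge\sqrt2\rho-\rho/2>\rho/2 .
\]
Therefore at most one quiet query lies within distance $\rho/4$ of the mean
query. The number of quiet devices is thus at most
\[
1+\frac{16nV_k}{\rho^2}=1+\frac{512n\chi V_k}P\le1+\frac{7n\chi V_k}\eps .
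\]
A quiet device succeeds with probability at most $q$. For any other near
query, \eqref{eq:sizes} gives $p_1\le16P^2/(\chi\rho)^2=512P/\chi$. So the
expected number of successes in regular steps is at most
\begin{equation}\label{eq:count}
Kq\Big(1+\frac{7n\chi V}\eps+\frac{512nP}\chi\Big).
\end{equation}

\emph{Conclusion.} Suppose that~\eqref{eq:drift} fails for a sufficiently
small $c$. Then~\eqref{eq:count} is at most $P/16$, and the probability of a
leak is at most $nKq/\chi\le1/8$. With probability at least $5/8$, the run is
therefore typical, has no leak, and has at most $P/2$ successes in regular
steps. On this event, induction shows that all steps are regular. So at least
$P/2$ hidden vectors are never revealed.

If the output is near, each of these vectors contributes at least $1/16$ to
$\|\hat x-x^*\|^2$. If it is far, then $\|\hat x-x^*\|\ge\|x^*\|$. In either
case $\|\hat x-x^*\|^2\ge P/32\ge\frac52\eps$. Hence
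$\EE\|\hat x-x^*\|^2\ge\frac{25}{16}\eps$, which contradicts $\eps$-accuracy.
For non-local methods, take $V=0$ and $\chi=\kappa/12$.
\end{proof}

\section{Missing Proofs for Section~\ref{sec:all}}

\subsection{Proof of Theorem~\ref{thm:all}}

We use three families of instances.

\paragraph{Convex chains.}
Take the instance~\eqref{eq:hard}, and delete its last term and the variable
$s$. Now $b_2=0$. In a typical run, a hit extends the largest revealed index of
its chain in its view by at most one, and other calls reveal nothing. As in
the conclusion of Appendix~\ref{app:drift}, a method cannot be $\eps$-accurate
if, on typical runs, the final value of $\sum_jl_j$ is bounded by a nonnegative
random variable with mean at most $P/16$.

The total number of hits is one such bound, so $nKq>P/16$. For $M=1$, this
gives $K\ge c\,\omega/n$. If $\zeta_*^2\ge900n\mu^2\eps$ and $\kappa\ge24n$, we
may take $M=n$, which gives
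\begin{equation}\label{eq:convexmid}
K\ge c\,\omega\sqrt{\kappa/n}.
\end{equation}

For $M=1$, a second bound is $\sum_r\max_iH_{ri}$, where
$H_{ri}\sim\mathrm{Bin}(\tau,q)$ counts the hits of device $i$ in round $r$.
This argument follows~\cite{WBSS}. We have $\max_iH_{ri}\le\tau$, and
\[
\EE\max_iH_{ri}\le\log\big(n\,\EE e^{H_{r1}}\big)\le\log n+2\tau q .
\]
Hence $K\ge c\sqrt\kappa$, and $R\ge c\sqrt\kappa/\log n$ when $\tau\le\omega$.

\paragraph{A quasi-convex chain.}
We now prove the middle term of the theorem with $\sigma=\zeta_*=0$. We use a
variant of the function in~\cite{CDHS}. Fix a smooth nondecreasing $\psi$ that
equals $0$ on $(-\infty,\frac12]$ and $1$ on $[1,\infty)$. Let
$\phi(t)=\pi+2\arctan t>0$. For $r\in\R^N$, with the convention $r_0=1$, put
\[
Q(r)=\sum_{m=1}^N\big[\psi(-r_{m-1})\phi(-r_m)-\psi(r_{m-1})\phi(r_m)\big].
\]
The functions $\psi,\phi$, their first two derivatives, and
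$t\psi'(t),t\phi'(t)$ are bounded. The Hessian of $Q$ is tridiagonal. Therefore
\begin{equation}\label{eq:Q}
|Q|+|\langle r,\nabla Q\rangle|\le CN,\qquad\|\nabla Q\|\le C\sqrt N,\qquad
\|\nabla^2Q\|\le C .
\end{equation}
If $|r_m|<\frac12$ for all $m>l$, then $\partial_mQ=0$ for all $m>l+1$. Also,
every term of $\partial_mQ$ is nonpositive. So if $m$ is the first index with
$|r_m|<1$, then $\partial_mQ\le-\phi'(r_m)<-1$.

Let $N=\lceil\max\{\sqrt{\kappa/n},\log_2(8n)\}\rceil$ and
$\lambda=(N\kappa)^{-1/2}$. Use hidden vectors $v_0$ and $v_{im}$, for $i\le n$
and $m\le N$. Write $w_0=\langle v_0,x\rangle$ and
$w_i=(\langle v_{im},x\rangle)_{m\le N}$. For a small absolute constant
$\alpha>0$, define
\[
f_i(x)=\|x-v_0\|^2+U_i(x),\qquad
U_i(x)=\frac\alpha N\big(1-\psi(2w_0)\big)\,Q(w_i/\lambda).
\]
By~\eqref{eq:Q}, $\|\nabla^2U_i\|\le C\alpha(1+\sqrt\kappa+\kappa)$. So $f_i$ is
$\kappa$-smooth. Next, $U_i$ and its gradient vanish where $w_0\ge\frac12$.
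Elsewhere $\|x-v_0\|\ge\frac12$, and~\eqref{eq:Q} gives
\[
|U_i(x)|+|\langle\nabla U_i(x),x-v_0\rangle|\le C\alpha\le\tfrac12\|x-v_0\|^2 .
\]
Hence Assumption~\ref{as:qc} holds with $\mu=1$ and $x^*=v_0$, and
$\nabla f_i(x^*)=0$. Here $\eps=1/100$.

Use the oracle~\eqref{eq:oracle} with $b_0=2x$, $b_1=\nabla U_i$ and
$b_2=-2v_0$. Both $b_1$ and $b_2$ are bounded. Choose $\delta=\lambda/(8B)$.

Call a step regular if the run is typical up to it and, before it, no hit had
$\xi_2=1$ and each device had fewer than $N$ hits. By induction, at the start
of a regular step $v_0$ is unrevealed, and each hit has extended its own chain
by at most one. Indeed, a near query in such a step has $|w_0|\le1/8$, so $b_1$
does not involve $v_0$. In particular, $v_{iN}$ is unrevealed, and a near query
of device $i$ has a first index $m$ with $|w_{im}|<\lambda$. For
$\kappa\ge4/\alpha$, we get
\[
\|\nabla f_i(x)\|\ge|\langle\nabla f_i(x),v_{im}\rangle|
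\ge\frac\alpha{N\lambda}-2\lambda\ge\frac\alpha2\sqrt{\frac\kappa N}.
\]
Thus $p_2\le16N/(\alpha^2\kappa)$.

Suppose that $Kq\le c\kappa/(nN)$ for a small $c$. Then also $Kq\le cN$. Some
device has $N$ hits with probability at most
$n(eKq/N)^N\le n2^{-N}\le1/8$. A near hit with $\xi_2=1$ occurs in a regular step
with probability at most $16nKqN/(\alpha^2\kappa)\le1/8$. So with probability at
least $5/8$, the run is typical and $v_0$ is never revealed. On this event,
\begin{equation}\label{eq:miss}
\|\hat x-v_0\|^2\ge\|\hat x\|^2-2\delta\|\hat x\|+1\ge1-\delta^2\ge\tfrac12 .
\end{equation}
This contradicts $\eps$-accuracy. Therefore
\[
K\ge\frac{c\,\omega\kappa}{nN}\ge
c'\omega\min\Big\{\frac\kappa{n\log n},\sqrt{\frac\kappa n}\Big\}.
\]

\paragraph{The statistical term.}
Let $\Delta=9\sqrt\eps$. Put $\zeta=\zeta_*$ if $\zeta_*\ge8\mu\Delta$, and
$\zeta=0$ otherwise. Since $n\ge2$, there are numbers $\zeta_i$ that sum to zero
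and satisfy $\zeta/2\le|\zeta_i|\le\zeta$. Define two instances on $\R$ by
\[
f_i'(x)=2\mu x+\zeta_i\pm\mu(\Delta-|x|)_+ .
\]
The functions are $\mu$-strongly convex and $3\mu$-smooth. We have
$x^*=\mp3\sqrt\eps$ and $f_i'(x^*)=\zeta_i$.

For $|x|\le\Delta$ we have $|f_i'(x)|\ge\zeta/4$. The oracle may therefore add
Gaussian noise of variance $\varsigma^2=\sigma^2+\omega\zeta^2/16$ there.
Elsewhere it is exact, and the two instances agree. If $\varsigma>0$, the
Kullback--Leibler divergence between the two transcripts is at most
$162\,nK\mu^2\eps/\varsigma^2$.

By Markov's inequality, an $\eps$-accurate method finds the sign of $x^*$ with
probability at least $8/9$ on each instance. Pinsker's inequality then forces
the divergence to exceed $1$. Hence $K\ge\varsigma^2/(162\,n\mu^2\eps)$, which
also holds trivially for $\varsigma=0$. If $\zeta\ne\zeta_*$, the missing term
$\omega\zeta_*^2/(n\mu^2\eps)$ is at most $72^2\omega/n$. It is covered by the
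bound $K\ge c\,\omega/n$ proved above.

The three families together prove the theorem, and only the second is
nonconvex. When $\zeta_*^2\ge900n\mu^2\eps$, that family is not needed. For
$\kappa\ge24n$ we use~\eqref{eq:convexmid}, and for $\kappa<24n$ the statistical
term, which is at least $900\omega$, dominates the middle term.\qed

\subsection{Proof of Proposition~\ref{prop:avg}}

Let $x=(u,s)\in\R^{d'}\times\R$, with one hidden vector $v_0$. Put
$x^*=(v_0,0)$ and $\beta=\sqrt{6/\kappa}\le1$. Consider the convex cones
\[
\mathcal K_\pm=\{(u,s):\pm s\ge\beta\|u-v_0\|\},
\]
both with apex $x^*$. Let
$f_i=\frac12\operatorname{dist}^2(\cdot,\mathcal K_\pm)$, where each sign is used
by at least a third of the devices. These functions are convex, $1$-smooth and
minimized at $x^*$.

The function $\beta\|u-v_0\|\mp s$ is $\sqrt2$-Lipschitz and is nonpositive on
$\mathcal K_\pm$. So one of the two distances is at least
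$\beta\|x-x^*\|/\sqrt2$. This gives $f(x)\ge\frac1{2\kappa}\|x-x^*\|^2$. Since
$f$ is positively homogeneous of degree two about $x^*$,
\[
\langle\nabla f(x),x-x^*\rangle=2f(x)\ge f(x)+\tfrac1{2\kappa}\|x-x^*\|^2 .
\]
Thus $f$ is strongly quasi-convex with $\mu=1/\kappa$.

The gradient of $f_i$ lies in the polar cone of $\mathcal K_\pm-x^*$, so
$\|\nabla_uf_i\|\le\beta|\partial_sf_i|$. By symmetry, $\nabla_uf_i$ is a multiple
of $u-v_0$. Use~\eqref{eq:oracle} with $b_0=(0,\partial_sf_i)$,
$b_1=(\nabla_uf_i,0)$ and $b_2=0$. Each call then reveals $v_0$ with probability
at most $q\beta^2$.

Suppose that $nKq\beta^2\le1/8$. By Lemma~\ref{lem:hide} with $\delta=1/2$, the
calculation in~\eqref{eq:miss} gives $\|\hat x-x^*\|^2\ge1/2$ with probability
at least $13/16$. This contradicts accuracy $\eps=1/100$. Hence
$K\ge c\,\omega\kappa/n$.\qed

\end{document}
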